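# Posterior Sampling and the Batch Complexity of Reinforcement Learning without Resets

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how often a learner must look at its data to reach minimax regret in a non-episodic MDP, when the update times are fixed in advance. Consider a communicating MDP with $S$ states, $A$ actions, diameter $D$ and bias span $H$, and let the horizon $T$ exceed a fixed polynomial in $S$, $A$ and $D$. We give a posterior sampling algorithm with Bayes regret $\widetilde O(\sqrt{HSAT})$ for every prior that uses $\log_2\log_2T+O(1+S/\log_AT)$ batches. The same guarantee is attainable in the worst case. We prove that both terms are necessary. In contrast to episodic problems, the number of batches grows linearly with $S$, even when the diameter is logarithmic. Finally, we show that a bound on the span cannot replace the bound on the diameter: a fixed schedule may then need $\widetilde\Omega(\sqrt T)$ batches.

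## 1 Introduction

A batched learner examines its data at a few dates chosen in advance, and between them it executes a plan that it cannot revise. The number of batches needed for optimal regret is well understood when the system is reset regularly. For bandits it is of order $\log\log T$ [Perchet et al., 2016; Gao et al., 2019]. For MDPs with $E$ episodes of length $L$, Zhang et al. [2022] show that $O(L+\log\log E)$ batches suffice and that $\Omega(L/\log_AE+\log\log E)$ are necessary, building on Bai et al. [2019] and Qiao et al. [2022]. Resets matter in these results, because a poor plan cannot leave the system stuck for the rest of a batch. To our knowledge, the corresponding question for average-reward MDPs has been open.

Most algorithms for that setting monitor the trajectory and update when a visit count doubles [Jaksch et al., 2010]. This rule gives the minimax regret $\widetilde O(\sqrt{HSAT})$ with $O(SA\log T)$ updates [Zhang and Ji, 2019; Boone and Zhang, 2024; Zamir et al., 2026]. The update times depend on the data, so these algorithms are not batched.

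Among posterior sampling (PSRL) methods, that of Ouyang et al. [2017] also monitors the counts. Xu et al. [2024] resample at times that do not depend on the data, but they do so polynomially often.

Our starting point is the DS-PSRL algorithm of Theocharous et al. [2017], which resamples only at the times $1,2,4,\dots$. Because its schedule does not depend on the model, the sampled and true models are interchangeable, and each change of policy costs one span. Its $\sqrt T$ bound requires a scalar parameter and assumes that the posterior concentrates at rate $1/t$. For general finite MDPs, obtaining such concentration is the main difficulty.

We keep the fixed schedule and prove the concentration that is needed. Our algorithm draws many models from each posterior. We apply the posterior sampling identity at two consecutive updates, which shows that one batch collects data where the next will need it. A warm-up that samples policies first teaches the learner to move around the MDP. The result is minimax regret with $O(S/\log_AT+\log\log T)$ updates at fixed times, in place of $O(SA\log T)$ updates at data-dependent times. Our lower bounds match this number up to a constant factor.

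Several tools come from earlier work:

- Qin and Russo [2022] use inverse posterior probabilities to control delays in bandits. Lemma 4 applies this idea to trajectories.
- The variance decomposition in Lemma 5 follows the episodic analysis of Goo and Hong [2026].
- The warm-up combines the known states of Kearns and Singh [2002] with a halving argument.
- The batch sizes and the recursion in Theorem 3 come from batched bandits.
- Passing from Bayes to worst-case regret by duality is standard [Bubeck et al., 2015].

We first describe the algorithm and analyze it. We then give the lower bounds and deduce the batch complexity. The remaining proofs are in the appendices.

## 2 Problem Formulation

The MDP has $S\ge2$ states, $A\ge2$ actions and initial state $s_1$. We write $x=(s,a)$ for a state-action pair. The reward $r(x)\in[0,1]$ is known. The transition kernel $P^*$, with rows $P^*_x$, is unknown. A *policy* is a map from states to actions. The learner follows one trajectory $x_t=(s_t,a_t)$, $t=1,\dots,T$, which is never reset.

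A *learner with $B$ batches* fixes a grid $0=t_0<t_1<\dots<t_B=T$ before it starts. After $t_{j-1}$ steps it sees the trajectory so far and commits to a sequence of policies $(\pi_t)_{t_{j-1}<t\le t_j}$, possibly chosen at random. The actions are $a_t=\pi_t(s_t)$. This extends the batched bandit model, in which the learner commits to a sequence of arms.

A kernel $P$ has *diameter at most $D$* if, for every state $z$, some policy reaches $z$ from every state in expected time at most $D$. The optimality equation

$$
g_P+h_P(s)=\max_a\{r(s,a)+P_{s,a}h_P\} \tag{1}
$$

then has a solution with $g_P\in[0,1]$ and $0\le h_P\le D$ [Bartlett and Tewari, 2009]. We say that $P$ has *span at most $H$* if there is a solution with $0\le h_P\le H$. We fix such a solution and a maximizing policy $\pi_P$, both measurable in $P$. The regret is

$$
R_T=\mathbb E\sum_{t=1}^T\big(g_{P^*}-r(x_t)\big).
$$

For Bayes regret, the expectation also covers the draw of $P^*$ from a prior. The following fact is immediate from the definition of the posterior.

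**Lemma 1 (Posterior sampling [Osband et al., 2013]).** *Let $\mathcal F$ be the history at an update, and let $\widetilde P$ be drawn from the posterior given $\mathcal F$. Then $(\mathcal F,\widetilde P)$ and $(\mathcal F,P^*)$ have the same law.*

## 3 The Proposed Algorithm: Batched PSRL

The algorithm, shown in Figure 1, has $I$ warm-up batches and $J$ sampling batches. Let

$$
I=\lfloor 200S/\log_AT\rfloor+1,\qquad K=\lceil T^{0.48}\rceil .
$$

For a set $U$ of pairs, let $p_P(\pi,U)$ be the probability under $P$ that $\pi$ plays a pair of $U$ in its first $2D$ steps, minimized over the starting state. The warm-up keeps the policies that appear able to reach the rarely visited pairs.

After the warm-up, the learner can nearly forget its current state, as follows. Let $\bar P$ be the empirical kernel at that time. For each state $z$, let $\sigma_z$ be the time-dependent policy, found by backward induction, that maximizes the probability under $\bar P$ of visiting $z$ at one of the times $0,\dots,2D-1$. A *move* draws a state $z$ and a number $u\in\{0,\dots,2D-1\}$ uniformly, and follows $\sigma_z$ for $u$ steps. A *shuffle* consists of $w=\lceil6D\log(6SD)\rceil$ independent moves. It lasts at most $W=2Dw$ steps.

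Sampling batch $j$ contains $k_j$ *runs* of length $\ell_j$. We put $n_j=k_j\ell_j$.

| Batch | $k_j$ | $\ell_j$ |
|---|---|---|
| $j=1$ | $K$ | $\lceil T^{0.24}\rceil$ |
| $j=2$ | $K$ | $\lceil T^{0.36}\rceil$ |
| $3\le j<J$ | $\lceil T^{0.48-0.8\cdot2^{-j}}\rceil$ | $\lceil T^{0.52}\rceil$ |
| $j=J$ | $K$ | $\lceil T^{0.52}\rceil$ |

> **Inputs:** a prior, $T$, $D$, $J$. Let $\Pi_0$ be the set of all $A^S$ policies.
>
> **For** $i=1,\dots,I$:
> 1. Draw $\lceil T^{0.49}\rceil$ policies independently and uniformly from $\Pi_{i-1}$, and follow each for $2D$ steps. Use arbitrary policies if $\Pi_{i-1}$ is empty.
> 2. Let $U_i$ be the set of pairs played fewer than $K$ times so far, and let $\widehat P$ be the empirical kernel.
> 3. Set $\Pi_i=\{\pi\in\Pi_{i-1}:p_{\widehat P}(\pi,U_i)\ge1/3\}$.
>
> **For** $j=1,\dots,J$:
> 1. Compute the posterior, and keep it unchanged during the batch.
> 2. Repeat $k_j$ times: shuffle, draw a new $\widetilde P$ from the posterior, and run $\pi_{\widetilde P}$ for $\ell_j$ steps.
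> 3. Follow an arbitrary policy until the batch has lasted $k_j(W+\ell_j)$ steps.

*Figure 1: Batched PSRL. Execution stops at time $T$. Unvisited rows of an empirical kernel are arbitrary.*

All random choices in a batch can be made when it starts, and the batch lengths are deterministic. The algorithm is therefore a learner with at most $I+J$ batches. We make two assumptions.

**Assumption A1 (Diameter and span).** The prior is supported on the class $\mathcal M$ of kernels with diameter at most $D$ and span at most $H$, where $D$ is an integer and $1\le H\le D$.

**Assumption A2 (Polynomial horizon).** $T\ge(SAD)^{C_0}$, where $C_0$ is a sufficiently large universal constant.

**Theorem 1.** *Under A1 and A2, for every $4\le J\le\lceil\log_2\log_2T\rceil$, the Bayes regret of Batched PSRL satisfies*

$$
R_T\le C\big(J+T^{2^{-J}}\big)\sqrt{HSAT\log T},
$$

*where $C$ is universal. Moreover, some learner with the same grid satisfies this bound for every fixed $P^*\in\mathcal M$.*

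The largest choice of $J$ gives regret $O(\sqrt{HSAT\log T}\,\log\log T)$. This matches the lower bound of Jaksch et al. [2010] for unrestricted learners, up to logarithmic factors. Batched PSRL does not use $H$. Since the bound does not involve $D$, the input $D$ can be taken to be the largest value that A2 allows.

## 4 Sketch of Analysis

This section derives Theorem 1 from four lemmas, which are proved in the appendices.

We write $C$ for a universal constant and $\Lambda$ for a factor bounded by a universal power of $SAD\log T$. Both may change from line to line. We choose $C_0$ so that every $\Lambda$ below is at most $T^{1/200}$. Operations and inequalities on vectors are coordinatewise, and $0/0=0$. Let

$$
\iota=10\log T,\qquad\beta=2S\iota,\qquad \mathrm{Hel}^2(p,q)=\sum_y\big(\sqrt{p(y)}-\sqrt{q(y)}\big)^2 .
$$

The complete schedule has between $T$ and $T^2$ steps, and we analyze all of it. By (1), the expected regret after time $T$ is at least $-H$, so this costs an additive $H$.

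Given counts $N$ and an empirical kernel $\widehat P$, call $P\in\mathcal M$ *consistent* if every visited pair $x$ satisfies

$$
\mathrm{Hel}^2(\widehat P_x,P_x)\le\frac{\beta}{N(x)},\qquad
|(\widehat P_x-P_x)h_P|\le\sqrt{\frac{2\iota\operatorname{Var}_{P_x}(h_P)}{N(x)}}+\frac{H\iota}{N(x)} . \tag{2}
$$

Let $\mathcal F_j$ and $N_j$ be the history and the counts at the start of sampling batch $j$. If $U_I=\emptyset$, let $\mathcal C_j$ be the set of kernels that were consistent at every update up to and including that time. Otherwise let $\mathcal C_j=\emptyset$. These sets decrease with $j$, and $N_j\ge K$ whenever $\mathcal C_j$ is nonempty.

**Lemma 2 (Warm-up).** *For every $j$, $\Pr(P^*\notin\mathcal C_j)\le T^{-6}$.*

The reason is that each warm-up batch shrinks the set of policies by a factor $T^{1/200}$, while one policy survives for as long as a rarely visited pair remains.

Next, suppose that a shuffle begins at $s_1$ and is followed by $\ell_j$ steps of $\pi_Q$, all under the kernel $P$. Let $d_j(P,Q)$ be the vector of expected frequencies of the pairs during those $\ell_j$ steps. Define

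$$
\mu_j(Q)=\mathbf 1\{Q\in\mathcal C_j\}\,d_j(Q,Q),\qquad
\eta_j(Q)=104\beta\Big(\frac WK+\ell_j\big\langle\mu_j(Q),1/N_j\big\rangle\Big).
$$

Thus $\mu_j(Q)$ is what the model $Q$ predicts for its own policy. The next lemma compares this prediction with what happens under another model.

**Lemma 3 (Frequencies).**

*(a) If $P\in\mathcal C_1$, beginning the shuffle at any other state multiplies each coordinate of $d_j(P,Q)$ by a factor in $[1/2,2]$.*

*(b) If $j'\ge j$, then $\mu_{j'}(Q)\le12SD\,\mu_j(Q)$. If also $j\ge3$, then $\mu_{j'}(Q)\le\mu_j(Q)$.*

*(c) If $P,Q\in\mathcal C_j$, then $d_j(P,Q)\le2\mu_j(Q)+\eta_j(Q)$ and $\mu_j(Q)\le2d_j(P,Q)+\eta_j(Q)$.*

We measure the remaining uncertainty along the optimal trajectory by $\rho_j=\mathbb E\langle\mu_j(P^*),1/N_j\rangle$. We also define the $\mathcal F_j$-measurable quantities

$$
G_j=\mathbb E[\mu_j(P^*)\mid\mathcal F_j],\qquad
\delta_j=\mathbb E[\eta_j(P^*)\mid\mathcal F_j]+\frac{32\iota}{k_j},\qquad
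X_j=\{x:G_j(x)\ge2\delta_j\}.
$$

The following lemma takes the place of the concentration assumption of Theocharous et al. [2017].

**Lemma 4 (Concentration).** *For $j<J$,*

$$
\mathbb E\big\langle\mu_j(P^*),\mathbf 1_{X_j}/N_{j+1}\big\rangle\le\frac{17SA}{n_j},\qquad
\mathbb E\big\langle\mu_j(P^*),\mathbf 1_{X_j^c}\big\rangle\le2SA\,\mathbb E\delta_j .
$$

Since $k_j\le K$, we have $\mathbb E\delta_j\le\Lambda(1/k_j+\ell_j\rho_j)$. Lemmas 3(b) and 4 give

$$
\rho_{j'}\le\Lambda\big(1/n_j+\mathbb E\delta_j/K\big)\qquad\text{for all }j'>j .
$$

We start from $\rho_1\le1/K$ and use this inequality twice, with $j=1$ and $j=2$:

$$
\begin{aligned}
\rho_1&\le T^{-0.48}, & \mathbb E\delta_1&\le\Lambda T^{-0.24},\\
\rho_2&\le\Lambda T^{-0.72}, & \mathbb E\delta_2&\le\Lambda T^{-0.36},\\
\rho_j&\le\Lambda T^{-0.84}, & \mathbb E\delta_j&\le\Lambda T^{-0.32}\qquad(j\ge3).
\end{aligned}\tag{3}
$$

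This is the purpose of the two batches with short runs. They make the predictions accurate for runs longer than $\sqrt T$, and with such runs the total cost of shuffling is negligible.

Now fix a run of batch $j$ with sample $\widetilde P$. Let $x$ be the pair played at a uniformly random step of the run, and let $e(y)=(\widetilde P_y-P^*_y)h_{\widetilde P}$ for each pair $y$. Let $\mathcal G$ be the event that both $P^*$ and $\widetilde P$ lie in $\mathcal C_j$. Lemmas 1 and 2 give $\Pr(\mathcal G^c)\le2T^{-6}$.

**Lemma 5 (Regret of a run).**

*(a) The expected regret of the run is at most $\ell_j\,\mathbb E|e(x)|+H$.*

*(b) On $\mathcal G$, every pair $y$ satisfies $|e(y)|\le2H\sqrt{\beta/N_j(y)}\le\Lambda T^{-0.24}$.*

*(c) $\mathbb E\big[\mathbf 1_{\mathcal G}N_j(x)e(x)^2\big]\le CH\log T$.*

**Proof of Theorem 1.** Let $d$ be the law of $x$ given $\mathcal F_j$, $P^*$ and $\widetilde P$. On $\mathcal G$, parts (a) and (c) of Lemma 3 give

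$$
d\le4\mu_j(\widetilde P)+2\eta_j(\widetilde P). \tag{4}
$$

Since $|e|\le H$, the event $\mathcal G^c$ adds at most $2HT^{-6}$ to $\mathbb E|e(x)|$. This is absorbed in the bounds below.

First let $j\le3$. By (4), Lemma 5(b), Lemma 1 and Jensen's inequality,

$$
\mathbb E|e(x)|\le\Lambda\big(\sqrt{\rho_j}+T^{-0.24}\,\mathbb E\delta_j\big).
$$

The numbers $n_1,n_2,n_3$ are at most $4T^{0.72}$, $4T^{0.84}$ and $4T^{0.9}$. By (3), $n_j\mathbb E|e(x)|\le\Lambda T^{0.48}$ in each case.

Now let $j\ge4$. Split $d=d'+d''$, where $d'=\min\{d,\,4\mu_j(\widetilde P)\mathbf 1_{X_{j-1}}\}$. By (4), on $\mathcal G$ we have

$$
d''\le4\mu_j(\widetilde P)\mathbf 1_{X_{j-1}^c}+2\eta_j(\widetilde P).
$$

The set $X_{j-1}$, the counts $N_j$ and the maps $\mu_j,\eta_j$ are determined by $\mathcal F_j$. In expectations that involve only these objects and $\widetilde P$, Lemma 1 lets us replace $\widetilde P$ by $P^*$. Since $\mu_j\le\mu_{j-1}$, Lemma 4 and (3) then yield

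$$
\mathbb E\langle d',1/N_j\rangle\le\frac{68SA}{n_{j-1}},\qquad
\mathbb E\big[\mathbf 1_{\mathcal G}\|d''\|_1\big]\le\Lambda T^{-0.32}.
$$

We bound the contribution of $d'$ by Cauchy–Schwarz and Lemma 5(c), using $d'\le d$. We bound that of $d''$ by Lemma 5(b). This gives

$$
\mathbb E|e(x)|\le C\sqrt{\frac{HSA\log T}{n_{j-1}}}+\Lambda T^{-0.56}.
$$

The schedule satisfies $n_j\le4T$ for all $j$, $n_j/\sqrt{n_{j-1}}\le4\sqrt T$ for $4\le j<J$, and $n_J/\sqrt{n_{J-1}}\le4T^{1/2+2^{-J}}$.

The warm-up lasts at most $\Lambda T^{0.49}$ steps. Shuffles, filler steps and the terms $H$ in Lemma 5(a) cost at most $JK(W+H)\le\Lambda T^{0.48}$. Therefore

$$
R_T\le C\big(J+T^{2^{-J}}\big)\sqrt{HSAT\log T}+\Lambda T^{0.49},
$$

and the last term is at most $\sqrt T$.

For the worst-case claim, note that the grid does not depend on the prior, and that there are finitely many deterministic learners on this grid. For each finite subset of $\mathcal M$, the Bayes bound and von Neumann's minimax theorem give a mixture of these learners that satisfies the bound on the whole subset. The mixtures that satisfy it for a given kernel form a closed subset of a simplex. By compactness, one mixture satisfies it on all of $\mathcal M$. ∎

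## 5 Lower Bounds

In this section $T\ge\max\{S,A,4\}$, and

$$
m=\lceil3\log_AT\rceil,\qquad n=\lfloor S/(m+1)\rfloor .
$$

In each theorem the states, rewards and initial state are fixed and known. Only the kernel is chosen to defeat the learner.

### 5.1 The Number of States

Episodic lower bounds use one long combination lock. Without resets, many short locks are equally hard, because a learner that enters an unfamiliar lock stays there until its next update.

**Theorem 2.** *Every learner with $B\le n/4$ batches has $R_T\ge T/2$ on some deterministic MDP with at most $S$ states, $A$ actions, and diameter and span at most $5m$.*

### 5.2 The Horizon

**Theorem 3.** *Let $H\ge1$ and $T>HA$. For every learner with $B$ batches, the worst-case regret over MDPs with two states, $A$ actions, span at most $H$ and diameter at most $5H$ is at least*

$$
\frac1{100}\sqrt{HAT}\,\Big(\frac T{HA}\Big)^{2^{-B-1}}.
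$$

For fixed $S$ and $A$ and large $T$ we have $I=1$. Theorems 1 and 3 then give the same exponent of $T$ up to a shift of two batches.

### 5.3 Bounded Span without Bounded Diameter

With data-dependent updates, a bound on the span is enough for minimax regret with $O(SA\log T)$ updates [Zamir et al., 2026]. This fails for fixed schedules.

**Theorem 4.** *Let $n\ge1$. For every learner with $B$ batches there is a communicating MDP with at most $S$ states, $A$ actions and span at most $m$ on which*

$$
R_T\ge\frac{nT}{11(B+n)}-S .
$$

Take $A=2$ and $S=m+1$, so that $S$, $A$ and the span are all $O(\log T)$. Then regret $\widetilde O(\sqrt T)$ requires $\widetilde\Omega(\sqrt T)$ batches. Wang et al. [2021] found a related gap between fixed and adaptive update times in episodic linear MDPs with adversarial initial states. Here the gap arises in a tabular MDP with no adversary.

## 6 Application to Batch Complexity

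Consider MDPs with at most $S$ states, $A$ actions, diameter at most $D$ and span at most $H$. Let $B^*$ be the least number of batches with which, for every state space, reward function and initial state, some learner has worst-case regret at most $\sqrt{HSAT}\log T$.

**Theorem 5.** *Assume A2 and $5\lceil3\log_AT\rceil\le H\le D/5$. Then, with universal constants,*

$$
B^*=\Theta\Big(\frac S{\log_AT}+\log\log T\Big).
$$

*For fixed $S$, $A$, $H\ge1$ and $D\ge5H$, we have $B^*=(1+o(1))\log_2\log_2T$ as $T\to\infty$.*

**Proof.** Apply Theorem 1 with $J=\lceil\log_2\log_2T\rceil$. For large $C_0$ we have $C(J+2)\le\sqrt{\log T}$, so $B^*\le I+J$. This gives both upper bounds.

The target regret is less than $T/2$, so Theorem 2 gives $B^*>n/4$. Since $B^*\ge1$ and $m+1\le5\log_AT$, it follows that $B^*\ge S/(25\log_AT)$. If $S>\log^2T$, this term already dominates $\log\log T$.

If $S\le\log^2T$, Theorem 3 and $T/(HA)\ge\sqrt T$ give $T^{2^{-B^*-2}}\le100\log^2T$. Hence $B^*\ge\log_2\log_2T-O(\log\log\log T)$. This step uses only $1\le H\le D/5$, so it also proves the last claim. ∎

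## 7 Summary and Conclusions

We showed that $\Theta(S/\log_AT+\log\log T)$ updates at fixed times are necessary and sufficient for near-minimax regret in communicating MDPs, in the range of Theorem 5. The upper bound comes from posterior sampling on a model-independent schedule, with no assumption that the posterior concentrates. The absence of resets has two effects: the number of batches grows with the number of states, and a bound on the span no longer suffices.

The results are statistical. The constant $C_0$ is large and we have not optimized it. The warm-up handles exponentially many policies, and the worst-case learner is obtained by duality. We also count updates of the plan, while the policy may change many times within a plan. We leave open whether the same bounds hold with one stationary policy per batch, or in polynomial time.

# Appendices

We use the standard inequalities $\mathrm{TV}\le\mathrm{Hel}$ and $\mathrm{Hel}^2\le\mathrm{KL}$. We also use the following Chernoff bound. If $Y_1,\dots,Y_k\in[0,1]$ are adapted and have conditional means at least $q$, then

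$$
\Pr\Big(\sum_iY_i\le kq/2\Big)\le e^{-kq/8}. \tag{5}
$$

## A Proof of Lemma 2

Fix $P^*\in\mathcal M$. The successive transitions from a pair can be realized as an i.i.d. sequence. For a given pair and sample size $N\le T^2$, the method of types shows that the first condition in (2) fails with probability at most $(N+1)^Se^{-\beta}\le e^{-\iota}$. By Bernstein's inequality, the second fails with probability at most $2e^{-\iota}$. Hence $P^*$ is consistent at all times, except with probability $3SAT^2e^{-\iota}\le T^{-7}$.

Condition on the history before warm-up batch $i$, and suppose that $\Pi_{i-1}\ne\emptyset$. For a fixed set $U$, let $f_i(U)$ be the fraction of policies in $\Pi_{i-1}$ with $p_{P^*}(\pi,U)\ge1/4$. If $f_i(U)\ge T^{-1/200}$, each block of $2D$ steps plays a pair of $U$ with conditional probability at least $T^{-1/200}/4$, wherever it starts. By (5), the batch then plays pairs of $U$ at least $T^{0.485}/8\ge SAK$ times, except with probability $\exp(-T^{0.485}/32)$.

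Take a union bound over the $2^{SA}$ sets and the $I$ batches. The implication then holds for all $U$ and $i$, except with probability $T^{-7}$. The pairs of $U_i$ have been played fewer than $SAK$ times in total, so on this event

$$
f_i(U_i)<T^{-1/200}\qquad\text{whenever }\Pi_{i-1}\ne\emptyset. \tag{6}
$$

Assume that both good events hold. The value $p_P(\pi,U_i)$ depends only on the rows of $P$ outside $U_i$, and each of these rows has at least $K$ samples. Coupling $2D$ transitions gives

$$
|p_{\widehat P}(\pi,U_i)-p_{P^*}(\pi,U_i)|\le2D\sqrt{\beta/K}\le1/12 .
$$

Every $\pi\in\Pi_i$ therefore has $p_{P^*}(\pi,U_i)\ge1/4$. By (6), $|\Pi_i|\le T^{-1/200}|\Pi_{i-1}|$. Thus $|\Pi_I|\le A^ST^{-I/200}<1$, and $\Pi_I$ is empty.

Suppose that $U_I$ contains a pair $(z,a)$. This pair belongs to every $U_i$. Take a policy $\pi$ that reaches $z$ from every state in expected time at most $D$, and set $\pi(z)=a$. Markov's inequality gives $p_{P^*}(\pi,U_i)\ge1/2$, so $p_{\widehat P}(\pi,U_i)\ge5/12$ for every $i$. Then $\pi\in\Pi_I$, a contradiction. Hence $U_I=\emptyset$ and $P^*\in\mathcal C_j$. ∎

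## B Proof of Lemma 3

**(a)** Let $P\in\mathcal C_1$. Under any time-dependent policy, the probability of an event that depends on $2D$ transitions differs by at most $1/12$ between $P$ and $\bar P$. From any state, some policy visits $z$ before time $2D$ with probability at least $1/2$ under $P$. Hence $\sigma_z$ does so with probability at least $5/12$ under $\bar P$, and at least $1/3$ under $P$.

It follows that every entry of the transition matrix of a move is at least $1/(6SD)$. Such a matrix contracts total variation by the factor $1-1/(6D)$. Let $\nu_s$ be the law of the state after a shuffle begun at $s$. Then

$$
\nu_s\ge\frac1{6SD},\qquad \mathrm{TV}(\nu_s,\nu_{s'})\le e^{-w/(6D)}\le\frac1{6SD}.
$$

So $\nu_s\le2\nu_{s'}$ for all $s,s'$, which proves (a).

**(b)** We may assume $Q\in\mathcal C_{j'}\subseteq\mathcal C_j$. Cut a run of length $\ell_{j'}$ into at most $2\ell_{j'}/\ell_j$ pieces of length at most $\ell_j$. Every distribution on the states is at most $6SD\,\nu_{s_1}$. Since $\pi_Q$ is stationary, the expected visit counts in each piece are at most $6SD\,\ell_j\,d_j(Q,Q)$. Summing over the pieces gives the first claim. If $j\ge3$, then $\ell_{j'}=\ell_j$ and so $d_{j'}=d_j$, which gives the second.

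**(c)** We need a known chain inequality for the Hellinger distance; see Jayram [2009] and Foster et al. [2021] for versions of it. If $\mathbb P$ and $\mathbb Q$ are laws of a finite sequence, with conditional laws $p_t$ and $q_t$, then

$$
\mathrm{Hel}^2(\mathbb P,\mathbb Q)\le13\,\mathbb E_{\mathbb Q}\sum_t\mathrm{Hel}^2(p_t,q_t). \tag{7}
$$

We include a proof. Work under $\mathbb Q$. Let $\xi_t=\sqrt{p_t/q_t}-1$, evaluated at the $t$-th outcome, and let $b_t=\mathrm{Hel}^2(p_t,q_t)/2$. Given the past, $\xi_t$ has mean $-b_t$ and second moment at most $2b_t$. Put

$$
Y=\sum_t(\xi_t+b_t),\qquad V=\sum_t\xi_t^2,\qquad Z=\prod_t(1+\xi_t),\qquad b=\mathbb E\sum_tb_t .
$$

Then $\mathbb EY=0$ and $\mathbb EY^2\le\mathbb EV\le2b$. We claim that

$$
Z\ge1+Y-\sum_tb_t-Y^2-5V .
$$

If $V>1/4$, the right side is negative, while $Z\ge0$. Otherwise all $|\xi_t|\le1/2$, and $Z\ge1+\log Z\ge1+\sum_t\xi_t-V$. This proves the claim. Taking expectations gives $\mathbb EZ\ge1-13b$, which is (7) because $\mathrm{Hel}^2(\mathbb P,\mathbb Q)=2(1-\mathbb EZ)$.

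Apply (7) to a shuffle followed by a run of $\pi_Q$, under $P$ and under $Q$. The random choices of the shuffle have the same law in both cases. By (2) and the triangle inequality,

$$
\mathrm{Hel}^2(P_y,Q_y)\le4\beta/N_j(y)\qquad\text{for every pair }y. \tag{8}
$$

The shuffle has at most $W$ steps and $N_j\ge K$. Hence the squared Hellinger distance between the two path laws is at most $\eta_j(Q)/2$. Finally, the pointwise inequality $p\le2q+2(\sqrt p-\sqrt q)^2$ shows that

$$
\mathbb E_pf\le2\,\mathbb E_qf+2\,\mathrm{Hel}^2(p,q)\qquad\text{for }0\le f\le1. \tag{9}
$$

Use (9) in both directions, with $f$ the frequency of a given pair during the run. ∎

## C Proof of Lemma 4

The second bound holds because $X_j$ is $\mathcal F_j$-measurable and $G_j<2\delta_j$ outside $X_j$.

For the first, condition on $\mathcal F_j$ and on $P^*=P\in\mathcal C_j$, and fix $x\in X_j$. Let $Y_i\in[0,1]$ be the frequency of $x$ in run $i$. The sample $Q$ used in that run is a new draw from the posterior, independent of the earlier runs. By parts (a) and (c) of Lemma 3, the conditional mean of $Y_i$ is at least

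$$
\tfrac12\,\mathbb E_Q\,d_j(P,Q)(x)\ \ge\ \tfrac14\,\mathbb E_Q\big[\mu_j(Q)(x)-\eta_j(Q)\big]\ \ge\ \tfrac14\big(G_j(x)-\delta_j\big)\ \ge\ \tfrac18G_j(x).
$$

The first inequality also covers $Q\notin\mathcal C_j$, where $\mu_j(Q)=0$. The second uses Lemma 1.

Since $k_jG_j(x)\ge64\iota$, inequality (5) and a union bound give

$$
N_{j+1}(x)\ge n_jG_j(x)/16\qquad\text{for all }x\in X_j,
$$

except with probability $SAe^{-\iota}$. The inner product in the lemma is at most one, and it vanishes when $P^*\notin\mathcal C_j$. Its expectation is therefore at most

$$
\mathbb E\sum_{x\in X_j}\frac{16\,\mu_j(P^*)(x)}{n_jG_j(x)}+SAe^{-\iota}\le\frac{17SA}{n_j},
$$

where we used $\mathbb E[\mu_j(P^*)\mid\mathcal F_j]=G_j$. ∎

## D Proof of Lemma 5

Write $g,h$ for the solution of (1) under $P^*$, and $\tilde g,\tilde h$ for the solution under $\widetilde P$. Let $\ell=\ell_j$ and $x=(s,a)$. Given $P^*$ and $\widetilde P$, the run is a Markov chain with kernel $P^*$ and policy $\pi_{\widetilde P}$. For any function $f$ on the states that is determined by these two kernels, telescoping gives

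$$
\big|\mathbb E[f(s)-P^*_xf\mid P^*,\widetilde P]\big|\le(\max f-\min f)/\ell. \tag{10}
$$

**(a)** The policy $\pi_{\widetilde P}$ attains the maximum in (1), so

$$
\tilde h(s)-P^*_x\tilde h=r(x)-\tilde g+e(x). \tag{11}
$$

The length of the run is deterministic, and $\mathbb Eg=\mathbb E\tilde g$ by Lemma 1. Its expected regret is thus $\ell\,\mathbb E[\tilde g-r(x)]$. Now apply (10) and (11).

**(b)** We have $|e(y)|\le H\cdot\mathrm{TV}(\widetilde P_y,P^*_y)$. The claim follows from (8) and $N_j\ge K$.

**(c)** We first bound two variances. Let $u=\tilde h-h$ and $\epsilon=\mathbb E|e(x)|+2H/\ell$. By (b) and the bound on $\Pr(\mathcal G^c)$, we have $\epsilon\le\Lambda T^{-0.24}$. Let $\Delta=g+h(s)-r(x)-P^*_xh$, which is nonnegative by (1). From (11),

$$
u(s)-P^*_xu=g-\tilde g+e(x)-\Delta .
$$

Applying (10) to $u$ gives

$$
\tilde g-g+\mathbb E[\Delta\mid P^*,\widetilde P]\le\mathbb E\big[|e(x)|\mid P^*,\widetilde P\big]+2H/\ell .
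$$

Since $\mathbb E[\tilde g-g]=0$, we obtain $\mathbb E\Delta\le\epsilon$ and $\mathbb E|\tilde g-g|=2\,\mathbb E(\tilde g-g)_+\le2\epsilon$. Consequently,

$$
\mathbb E|u(s)-P^*_xu|\le4\epsilon,\qquad\mathbb E|h(s)-P^*_xh|\le1+\epsilon .
$$

Write $V(f)=\operatorname{Var}_{P^*_x}(f)$. If $|f|\le H$, then (10) applied to $f^2$ gives

$$
\mathbb EV(f)\le\frac{H^2}\ell+\mathbb E\big[f(s)^2-(P^*_xf)^2\big]\le\frac{H^2}\ell+2H\,\mathbb E|f(s)-P^*_xf| .
$$

Therefore

$$
\mathbb EV(h)\le3H,\qquad\mathbb EV(u)\le\Lambda T^{-0.24}. \tag{12}
$$

Now work on $\mathcal G$. Let $N=N_j(x)$, and let $\widehat P$ be the empirical kernel at the start of the batch. Decompose

$$
e(x)=(\widetilde P_x-\widehat P_x)\tilde h+(\widehat P_x-P^*_x)h+(\widehat P_x-P^*_x)u .
$$

The first two terms are bounded by (2). The first of these bounds involves a variance under $\widetilde P_x$. Applying (8) and (9) to the function $(\tilde h-P^*_x\tilde h)^2/H^2$ gives

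$$
\operatorname{Var}_{\widetilde P_x}(\tilde h)\le2V(\tilde h)+\frac{8H^2\beta}N\le4V(h)+4V(u)+\frac{8H^2\beta}N .
$$

For the third term, center $u$ at $P^*_xu$ and use the identity $q-p=2\sqrt p(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2$. Cauchy–Schwarz and (2) give

$$
|(\widehat P_x-P^*_x)u|\le2\sqrt{\beta V(u)/N}+2H\beta/N .
$$

Since $\iota\le\beta$ and $N\ge K$, the three bounds combine to

$$
Ne(x)^2\le C\big(\iota V(h)+\beta V(u)+H^2\beta^2/K\big).
$$

By (12), the right side has expectation at most $CH\iota+\Lambda T^{-0.24}\le CH\log T$. ∎

## E Proofs of the Lower Bounds

A *lock* has states $1,\dots,m$ and a combination of $m$ actions. In state $k$, the $k$-th action of the combination leads to state $k+1$, or out of the lock if $k=m$. Every other action leads to state $1$, the entrance. Rewards inside a lock are zero. Below we use $n$ locks with independent, uniformly random combinations. A lower bound on the average regret over this draw holds for at least one kernel.

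Call a lock *fresh* for a batch if no action was taken in it before the batch. Given the history and the committed policies, the combination of a fresh lock is still uniform. To leave the lock during the batch, the learner needs a time $t$ at which $(\pi_t(1),\pi_{t+1}(2),\dots,\pi_{t+m-1}(m))$ equals the combination. Call the batch *lucky* if such a time exists for some fresh lock. This event depends only on the history, the committed policies and the combinations. A union bound gives

$$
\Pr(\text{lucky}\mid\text{history, committed policies})\le nTA^{-m}\le n/T^2. \tag{13}
$$

### E.1 Proof of Theorem 2

Take a tree of depth at most $\lceil\log_An\rceil\le m$ whose leaves are the $n$ entrances and whose internal nodes have between $2$ and $A$ children. The learner starts at the root. Actions select children, and spare actions duplicate others. One lock $i^*$, chosen uniformly, exits to a goal state. All other locks exit to the root. At the goal, one action stays and the others lead to the root. The reward is one at the goal and zero elsewhere.

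There are at most $(n-1)+nm+1\le S$ states. The root can be reached from any state in $2m+1$ steps, and any state can be reached from the root in $2m$ steps. So the diameter, and hence the span, is at most $5m$. The optimal gain is one.

Consider the auxiliary MDP with the same combinations in which every lock exits to the root. In a batch that is not lucky, the learner acts in at most one fresh lock. By (13), it acts in at most $B$ locks in total, except with probability $Bn/T^2\le1/4$.

The auxiliary trajectory is independent of $i^*$. It agrees with the true trajectory until the learner acts in lock $i^*$. The goal is therefore reached with probability at most $B/n+1/4\le1/2$, and the average regret is at least $T/2$. ∎

### E.2 Proof of Theorem 3

We use a two-state family like that of Jaksch et al. [2010]. The states are $0$ and $1$, the reward equals the state, and $s_1=0$. Let $p=1/(5H)$ and $0<\varepsilon\le1/4$. State $1$ moves to state $0$ with probability $4p$ under every action. In the model $M_a$, state $0$ moves to state $1$ with probability $p$ under action $a$, and with probability $p(1-\varepsilon)$ under the other actions. In the reference model $M_0$, this probability is $p(1-\varepsilon)$ for all actions.

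In $M_a$ the diameter is $5H$, and (1) is solved by $g=1/5$, $h(0)=0$ and $h(1)=H$. A wrong action in state $0$ loses $\varepsilon/5$ in (1). Telescoping gives

$$
R_T\ge\frac\varepsilon5\sum_{t=1}^T\Pr\nolimits_a\big(s_t=0,\ \pi_t(0)\ne a\big).
$$

Also $\Pr_a(s_{t+1}=1)\le p+(1-5p)\Pr_a(s_t=1)$, so $\Pr_a(s_t=0)\ge4/5$ for all $t$.

Let $v_j=\max\{1,t_j/(HA)\}$. Fix a batch $j$ and take $\varepsilon=1/(4\sqrt{v_{j-1}})$. For $t\le t_j$, the policy $\pi_t$ depends only on the first $t_{j-1}$ transitions and on the learner's randomness. Each play of $(0,a)$ adds at most $p\varepsilon^2/(1-p)\le\varepsilon^2/(4H)$ to the divergence $\mathrm{KL}(M_0\|M_a)$ between the laws of these data. Pinsker's and Jensen's inequalities give

$$
\frac1A\sum_a\Pr\nolimits_a\big(\pi_t(0)=a\big)\le\frac1A+\sqrt{\frac{t_{j-1}\varepsilon^2}{8HA}}\le\frac35 .
$$

Hence the worst-case regret $R$ satisfies $R\ge\varepsilon t_j/25=t_j/(100\sqrt{v_{j-1}})$ for every $j$.

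Put $y=\max\{1,100R/(HA)\}$. Then $v_j\le y\sqrt{v_{j-1}}$ and $v_0=1$, so $T/(HA)=v_B\le y^{2-2^{1-B}}$. Since $T>HA$, we have $y>1$, and so $y=100R/(HA)$. The theorem follows from $1/(2-2^{1-B})\ge1/2+2^{-B-1}$. ∎

### E.3 Proof of Theorem 4

The MDP consists of a home state with reward one and the $n$ locks, all of which exit to home. The learner starts at home. From home, every action leads to each entrance with probability $1/T$, and otherwise stays at home. Equation (1) is solved by $g=1/(1+nm/T)$, with $h=mg$ at home and $h=(k-1)g$ in state $k$ of a lock. So the span is at most $m$, and $T(1-g)\le nm$.

Consider a batch of length $b$, and let $F$ be the number of fresh locks. At each step, a given lock is entered from home with conditional probability at most $1/T$. Hence $\mathbb EF\ge n(1-1/T)^T\ge n/4$.

Condition on the history, the committed policies and the combinations, and suppose that the batch is not lucky. Let $q_t$ be the probability of being away from home at step $t$ of the batch, and let $Z=\sum_{t\le b}q_t$. The learner moves from home into a fresh lock at step $u$ with probability $(1-q_u)F/T$. These events are disjoint, because each keeps the learner away for the rest of the batch. Thus

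$$
q_t\ge\frac FT\sum_{u<t}(1-q_u)\ge\frac FT(t-1-Z).
$$

Summing over $t$ and using $F\le n$ gives

$$
Z\ge\frac{Fb(b-1)}{2(T+nb)} .
$$

By (13), given the history and the committed policies, the batch is not lucky with probability at least $3/4$. The expected time away from home during the batch is therefore at least $\frac{3n}{32}\cdot\frac{b(b-1)}{T+nb}$.

The batch lengths $b_1,\dots,b_B$ are deterministic and sum to $T$. By Cauchy–Schwarz, $\sum_jb_j^2/(T+nb_j)\ge T/(B+n)$, and clearly $\sum_jb_j/(T+nb_j)\le1$. The average regret is thus at least

$$
\frac{3n}{32}\Big(\frac T{B+n}-1\Big)-nm\ \ge\ \frac{nT}{11(B+n)}-S .
$$

∎
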